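# KAHAN'S THEOREM AND A CONVERSE FOR THE SECANT METHOD ON HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Secant method for Hammerstein equations with a nondecreasing $C^1$ nonlinearity $f$ and a kernel obeying a maximum principle. If the divided differences of $f$ satisfy $f[v,w]\le f'(v)+f'(w)$, then the method converges from every pair of starting functions. Conversely, any nondecreasing $C^1$ function violating this inequality can be combined with two ramp functions into a finite system, with an M-matrix, on which the method cycles. For families of nonlinearities containing such ramps, global convergence of the Secant method on all these systems is therefore equivalent to global convergence of Newton's method on the scalar equations. The ramps cannot be omitted: the Secant method also converges globally when $0<m\le f'\le(2+\sqrt2)m$, where Newton's method can cycle.

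*2020 Mathematics Subject Classification.* 65J15, 65H10, 47H30, 65R20.

*Key words and phrases.* Secant method, global convergence, Hammerstein equation, divided difference, maximum principle, M-matrix.

## 1. Introduction

This paper deals with the approximation of a solution $u^\star$ of

$$F(u)=0,\tag{1.1}$$

where $F$ is a Hammerstein operator on the space $\mathcal X=C(\Omega)$ of real continuous functions on a compact metric space $\Omega$. A finite $\Omega$ gives a system of equations. We consider the two forms

$$F(u)=u-Kh(\cdot,u)-g,\tag{1.2}$$

$$F(u)=u+Gf(\cdot,u)-g,\tag{1.3}$$

where $K,G\in\mathcal L(\mathcal X)$ and $g\in\mathcal X$. The functions $h(x,t)$, $f(x,t)$ and their derivatives $h_t$, $f_t$ are continuous on $\Omega\times\mathbb R$.

The Secant method (**SM**) is

$$u_{n+1}=u_n-\delta F(u_{n-1},u_n)^{-1}F(u_n)\quad(n\ge0),\qquad \delta F(u,v)=\int_0^1F'(u+\tau(v-u))\,d\tau.\tag{1.4}$$

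Replacing $u_{n-1}$ by $u_n$ gives Newton's method (**NM**). For (1.2) and (1.3), $\delta F$ is formed from pointwise difference quotients, so a step needs only one new evaluation of the nonlinearity.

The usual convergence theorems for the (**SM**) in a Banach space rest on the following data, where $\mathcal A=\delta F(u_{-1},u_0)$:

- ($H_1$) $\|u_0-u_{-1}\|\le c$ and $\|\mathcal A^{-1}F(u_0)\|\le\eta$;
- ($H_2$) $\mathcal A^{-1}\delta F$ satisfies a Lipschitz-type condition with constant $\ell$.

The classical criterion is $\ell c+2\sqrt{\ell\eta}\le1$ [12]. Argyros, Cho and Khattri [1] used a center-Lipschitz constant to cover cases in which it fails, and applied their theorem to an equation of the form (1.2). Related conditions are in [2, 3, 7, 8]. These results need the divided differences to vary little on a region containing the iterates. The monotone theory [13, 14] needs convexity and ordered starting points instead; see also [6] for scalar equations. For the (**NM**), Baluev's theorem gives convergence from every point for convex systems with inverse-positive derivatives [10, Section 13.3].

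On the real line much more is known. Kahan [9] showed, under mild hypotheses, that the (**NM**) converges from every point of an invariant interval exactly when it has no cycle of period two. He also showed that the (**SM**) then converges from every pair of points, provided the function changes sign. We know of no published counterpart for systems or operator equations.

Our aim is to decide when the restrictions on $c$ and $\eta$ can be removed altogether. Write $f[v,w]=\int_0^1f'(v+\tau(w-v))\,d\tau$. Let $\mathcal S$ be the class of nondecreasing $f\in C^1(\mathbb R)$ such that

$$f[v,w]\le f'(v)+f'(w)\quad(v,w\in\mathbb R).\tag{1.5}$$

This is Kahan's condition of no period two, imposed on all the equations $\lambda t+f(t)=y$ with $\lambda>0$. It holds if $f'\ge0$ is monotone, or first decreases and then increases, since then $f[v,w]\le\max\{f'(v),f'(w)\}$. It is preserved by sums, positive multiples and increasing affine changes of $t$. Thus $\mathcal S$ contains all nondecreasing convex or concave $C^1$ functions, as well as $t^3$ and $\sinh t$.

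We prove three results.

1. If $G$ obeys a maximum principle and every $f(x,\cdot)$ lies in $\mathcal S$, then the (**SM**) for (1.3) converges from every starting pair (Theorem 2.6). Theorem 2.5 is a version for contractive equations (1.2), with explicit error bounds.
2. The class $\mathcal S$ is the largest class of nondecreasing $C^1$ functions that has this property and contains the convex and the concave ones (Theorem 3.5). This converse is our main result.
3. Under the maximum principle, the (**SM**) also converges globally if $0<m\le f_t\le(2+\sqrt2)m$, although (1.5) may then fail (Theorem 2.7).

The third result shows that a cycle of the (**NM**) does not by itself produce a failure of the (**SM**). To prove the second, we couple the offending equation with auxiliary equations that make the (**SM**) repeat the unstable Newton steps.

## 2. Global convergence analysis of the (SM)

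For $f\in C^1(\mathbb R)$, let

$$\Gamma_f(s,t;z)=f(t)+f[s,t](z-t)=f(s)+f[s,t](z-s)\tag{2.1}$$

be the value at $z$ of the chord with nodes $s,t$. We need three lemmas. The first relates chords to tangents through Pompeiu's mean value theorem [11]. Such a relation is also the basis of Kahan's argument.

**Lemma 2.1.** *Let $f\in\mathcal S$ and $s,t,s',t'\in[a,b]$. Then*

$$\Gamma_f(s',t';a)\le\Gamma_f(s,t;b).\tag{2.2}$$

*If also $f'\le1$ and $h(t)=t-f(t)$, then*

$$|\Gamma_h(s,t;z)-\Gamma_h(s',t';z')|\le b-a\quad(z,z'\in[a,b]).\tag{2.3}$$

*Moreover, a nondecreasing $C^1$ function satisfying (1.5) on $[a,b]$ becomes a member of $\mathcal S$ when it is continued by its tangents at $a$ and $b$.*

*Proof.* There is $v\in[a,b]$ with

$$\Gamma_f(s,t;b)=f(v)+f'(v)(b-v).$$

This is clear if $s=t$ or if one node equals $b$. Otherwise it is Cauchy's mean value theorem for $f(v)/(b-v)$ and $1/(b-v)$ between $s$ and $t$. Likewise $\Gamma_f(s',t';a)=f(w)-f'(w)(w-a)$ for some $w\in[a,b]$. The difference of these two values is

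$$f(v)-f(w)+f'(v)(b-v)+f'(w)(w-a).$$

It is nonnegative if $v\ge w$. If $v<w$, it is at least $(w-v)(f'(v)+f'(w)-f[v,w])\ge0$. This proves (2.2).

The chords of $h$ are nondecreasing. Hence

$$\Gamma_h(s,t;z)\le b-\Gamma_f(s,t;b),\qquad \Gamma_h(s',t';z')\ge a-\Gamma_f(s',t';a),$$

and (2.3) follows from (2.2) and symmetry.

For the last assertion, let $\bar v,\bar w$ be the points of $[a,b]$ nearest to $v,w$. The divided difference of the continued function at $v,w$ is a convex combination of $f'(\bar v)$, $f[\bar v,\bar w]$ and $f'(\bar w)$. Each of these is at most $f'(\bar v)+f'(\bar w)$, which is the sum of its derivatives at $v$ and $w$. □

The next estimates do not use (1.5).

**Lemma 2.2.** *Let $0\le h'\le1$, let $\{t_n\}$ be a real sequence, and put $W_n=\Gamma_h(t_{n-2},t_{n-1};t_n)$. Then*

$$|W_{n+1}-W_n|\le\operatorname{diam}\{t_{n-1},t_n,t_{n+1}\},\tag{2.4}$$

$$|W_j-W_k|\le\max\big\{\operatorname{diam}\{t_{j-1},t_j,t_{k-1},t_k\},\ |t_j-t_{j-1}|+|t_k-t_{k-1}|\big\}.\tag{2.5}$$

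*Proof.* The chords defining $W_n$ and $W_{n+1}$ share the node $t_{n-1}$. Therefore

$$W_{n+1}-W_n=\theta(t_{n+1}-t_{n-1})-\theta'(t_n-t_{n-1})$$

with $\theta,\theta'\in[0,1]$. Checking the four corners of $[0,1]^2$ gives (2.4).

Put $v=t_{j-1}$ and $w=t_{k-1}$. Then

$$W_j-W_k\le(v-w)^++(t_j-v)^++(w-t_k)^+.$$

If $v\le w$, the right side is at most $|t_j-v|+|t_k-w|$. If $v>w$, it equals $\max\{t_j,v\}-\min\{t_k,w\}$. Exchanging $j$ and $k$ completes the proof of (2.5). □

For a positive $\omega\in\mathcal X$, let $\|u\|_\omega=\max|u|/\omega$. We use the same symbol for the induced operator norm, and omit it when $\omega=1$. We say that $G$ obeys the *maximum principle* if

$$G\varphi\text{ attains a positive maximum at }x\quad\Longrightarrow\quad\varphi(x)\ge0.\tag{2.6}$$

The following facts about such operators are standard.

**Lemma 2.3.** *Assume (2.6) and let $\mu>0$. Then $G$ is positive, $I+\mu G$ is invertible, and $P=\mu(I+\mu G)^{-1}G$ satisfies*

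$$\|P\|_\omega\le1-\frac1{\max\omega}<1,\qquad\omega=1+\mu G1.\tag{2.7}$$

*Furthermore, $I+G\sigma$ is invertible for every nonnegative multiplier $\sigma\in\mathcal X$.*

*Proof.* If $u+\mu Gu=y$, then $u-y=G(-\mu u)$. At a positive maximum of $u-y$ we thus have $u\le0$, so that $u-y\le\|y\|$ everywhere. The same argument for $-u$ gives $\|u\|\le2\|y\|$. This bound is uniform in $\mu$, so $I+\mu G$ is invertible by the method of continuity.

If $u=P\varphi$, then $u=G(\mu(\varphi-u))$. By (2.6), $\varphi\le0$ implies $u\le0$. Hence $P$ is positive, and so is $G=\lim_{\mu\to0}P/\mu$. Since $P=I-(I+\mu G)^{-1}$, we have $P\omega=\omega-1$, which gives (2.7). Finally, for $\mu\ge\max\sigma$,

$$I+G\sigma=(I+\mu G)\big(I-P(1-\sigma/\mu)\big),$$

and the second factor is invertible by (2.7). □

**Definition 2.4.** An operator (1.2) belongs to the class $\mathcal C(q,\omega)$ if

- ($\mathcal A_1$) $0\le h_t\le1$ on $\Omega\times\mathbb R$;
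- ($\mathcal A_2$) $\|K\|_\omega\le q<1$.

An operator (1.3) belongs to the class $\mathcal M$ if

- ($\mathcal A_3$) $f_t\ge0$ on $\Omega\times\mathbb R$;
- ($\mathcal A_4$) $G$ obeys the maximum principle.

No sign condition is imposed on $K$, and no growth condition on $f$.

In both classes every $\delta F(u,v)$ is invertible, by the Banach lemma or by Lemma 2.3. So the (**SM**) is always well defined, and (1.1) has at most one solution. For $n\ge1$, the iteration (1.4) reads, respectively,

$$u_n=g+KW_n,\qquad W_n=\Gamma_h(u_{n-2},u_{n-1};u_n),\tag{2.8}$$

$$u_n=g-Gw_n,\qquad w_n=\Gamma_f(u_{n-2},u_{n-1};u_n),\tag{2.9}$$

where the chords are taken pointwise in $x$. The iterates do not change when $F$ is multiplied on the left by an invertible operator. The method also commutes with invertible pointwise affine changes of the unknown.

**Theorem 2.5.** *Let $F\in\mathcal C(q,\omega)$, and suppose that $t\mapsto t-h(x,t)$ lies in $\mathcal S$ for every $x$. Then, for all $u_{-1},u_0\in\mathcal X$, the (**SM**) converges to the unique solution $u^\star$ of (1.1). With $c=\|u_0-u_{-1}\|_\omega$ and $\eta=\|u_1-u_0\|_\omega$,*

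$$\|u_n-u_0\|_\omega\le\frac{c+\eta}{1-q},\qquad \|u_n-u^\star\|_\omega\le q^{\lfloor(n+1)/2\rfloor}\,\frac{c+\eta}{1-q}\quad(n\ge-1).\tag{2.10}$$

*If $h_t$ is Lipschitz in $t$ on bounded sets, uniformly in $x$, then the R-order is at least $(1+\sqrt5)/2$.*

*Proof.* Fix $m\ge1$ and put

$$L_N=\max_{N\le j,k\le m}\|u_j-u_k\|_\omega\quad(-1\le N\le m).$$

Let $1\le N\le j,k\le m$. At a point $x$, the numbers $u_i(x)$ with $N-2\le i\le m$ lie in an interval of length at most $\omega(x)L_{N-2}$. By (2.3), $\|W_j-W_k\|_\omega\le L_{N-2}$. Then (2.8) gives

$$L_N\le qL_{N-2}\quad(1\le N\le m).\tag{2.11}$$

The triangle inequality yields

$$L_{-1}\le c+\eta+L_1\le c+\eta+qL_{-1}.$$

Consequently $L_n\le q^{\lfloor(n+1)/2\rfloor}(c+\eta)/(1-q)$, independently of $m$. Hence $\{u_n\}$ is a Cauchy sequence, and (2.10) holds for its limit $u^\star$. Since $\|F(u_n)\|_\omega\le2\|u_{n+1}-u_n\|_\omega$, we get $F(u^\star)=0$.

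For $e_n=u_n-u^\star$ we have

$$e_{n+1}=\delta F(u_{n-1},u_n)^{-1}\big(\delta F(u_{n-1},u_n)-\delta F(u^\star,u_n)\big)e_n.$$

The inverse has norm at most $1/(1-q)$. Under the Lipschitz hypothesis, $\|e_{n+1}\|_\omega\le C\|e_n\|_\omega\|e_{n-1}\|_\omega$. As $e_n\to0$, the usual Fibonacci estimate gives the stated order. □

For the class $\mathcal M$, the slopes may be unbounded, so we must first bound the iterates. We compare their upper and lower envelopes, a device familiar from the theory of monotone schemes [4].

**Theorem 2.6.** *Let $F\in\mathcal M$, and suppose that $f(x,\cdot)\in\mathcal S$ for every $x$. Then (1.1) has a unique solution, and the (**SM**) converges to it, at least R-linearly, from every pair $u_{-1},u_0\in\mathcal X$. If $f_t$ is Lipschitz in $t$ on bounded sets, uniformly in $x$, then the R-order is at least $(1+\sqrt5)/2$.*

*Proof.* Taking $u-g$ as the unknown, we may assume that $g=0$. Put $R=\max\{\|u_{-1}\|,\|u_0\|\}$, choose $C>\max_x|f(x,\pm R)|$, and let $\Psi=C\,G1\ge0$. Fix $m\ge1$ and define

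$$b=\max\{R,u_1,\dots,u_m\},\qquad a=\min\{-R,u_1,\dots,u_m\}.$$

Then $a\le u_i\le b$ for $-1\le i\le m$. We claim that

$$b-a\le2R+\Psi.\tag{2.12}$$

Suppose that $b-a-\Psi$ has a maximum larger than $2R$ at $x$. Choose $\beta$ from the list defining $b$, and $\alpha$ from the list defining $a$, with $\beta(x)=b(x)$ and $\alpha(x)=a(x)$. Then $\beta-\alpha-\Psi$ has the same maximum at $x$. The choice $\beta=R$, $\alpha=-R$ is impossible, so three cases remain.

If $\beta=u_j$ and $\alpha=u_k$, then $\beta-\alpha-\Psi=G(w_k-w_j-C)$. By (2.6), $w_k(x)-w_j(x)\ge C>0$. But $w_j(x)$ is a chord value at $b(x)$, and $w_k(x)$ is a chord value at $a(x)$, with all nodes in $[a(x),b(x)]$. This contradicts (2.2).

If $\beta=R$ and $\alpha=u_k$, then $G(w_k-C)$ has a positive maximum at $x$, so $w_k(x)\ge C$. But $u_k(x)\le u_{k-1}(x)\le R$, and hence

$$w_k(x)\le f(x,u_{k-1}(x))\le f(x,R)<C.$$

The case $\beta=u_j$, $\alpha=-R$ is symmetric. This proves (2.12).

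It follows that $\|u_n\|\le R_1:=R+\|\Psi\|$ for all $n$. Continue $f(x,\cdot)$ by its tangents outside $[-R_1,R_1]$. This leaves the iterates unchanged and, by Lemma 2.1, preserves membership in $\mathcal S$. Now $f_t\le\mu$ for some $\mu>0$, and

$$(I+\mu G)^{-1}F(u)=u-Ph(\cdot,u),\qquad h(x,t)=t-f(x,t)/\mu.\tag{2.13}$$

By (2.7), Theorem 2.5 applies to (2.13). The limit has norm at most $R_1$, so it solves the original equation. □

When the slopes vary within moderate limits, (1.5) is not needed.

**Theorem 2.7.** (1) *Let $F\in\mathcal C(q,\omega)$ with $\kappa=\sqrt2\,q<1$. Then the (**SM**) converges to the unique solution from every starting pair. With $\eta=\|u_1-u_0\|_\omega$,*

$$\|u_n-u^\star\|_\omega\le\frac{\sqrt2\,\kappa^n}{1-\kappa}\,\eta\quad(n\ge0).\tag{2.14}$$

(2) *Let $F\in\mathcal M$ with $0<m\le f_t\le(2+\sqrt2)m$ for a constant $m$. Then the (**SM**) converges to the unique solution from every starting pair.*

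*Proof.* (1) Fix a last index $n_0\ge2$. For $0\le N<n_0$, put

$$L_N=\max_{N\le j,k\le n_0}\|u_j-u_k\|_\omega,\qquad M_N=\max_{N\le j<n_0}\|u_{j+1}-u_j\|_\omega.$$

For $N\ge1$, Lemma 2.2 and (2.8) give

$$M_N\le qL_{N-1},\qquad L_N\le q\max\{L_{N-1},2M_{N-1}\}.$$

Thus $\Phi_N=\max\{L_N,\sqrt2M_N\}$ satisfies $\Phi_N\le\kappa\Phi_{N-1}$. Also $\Phi_0\le\Phi_1+\sqrt2\,\eta$, whence $\Phi_0\le\sqrt2\,\eta/(1-\kappa)$. We conclude as in Theorem 2.5.

(2) Assume $g=0$ and take $\mu=(2+\sqrt2)m$, so that $(\mu-m)/\mu=1/\sqrt2$. Then $(I+\mu G)^{-1}F$ has the form (1.2) with

$$K=P/\sqrt2,\qquad h(x,t)=\frac{\mu t-f(x,t)}{\mu-m}.$$

By (2.7), part (1) applies. □

**Remark 2.8.** (1) The convergence proofs of Theorems 2.5 and 2.6 remain valid if $\delta F(u_{n-1},u_n)$ is replaced by $\delta F(y_n,u_n)$, where $y_n\in\mathcal X$ lies pointwise between $u_{n-1}$ and $u_n$. Indeed, the nodes stay in the same intervals. This covers the (**NM**) and the Secant-like methods of [8]. In contrast, Theorem 2.7 uses the fact that consecutive chords share a node.

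(2) In Theorem 2.5, the hypotheses on $h$ are needed only for $|t-u_0(x)|\le\omega(x)(c+\eta)/(1-q)$. To see this, continue $h$ by its tangents and use (2.10). This gives a semilocal theorem in which $\ell$ does not occur.

(3) Under ($\mathcal A_1$) and ($\mathcal A_2$) alone, the (**NM**) can cycle for each $q\in(1/2,1)$. Take an odd $h$ with $h'(1)=1$ and $h(1)=2-1/q$. For the equation $t-qh(t)=0$, the (**NM**) exchanges $1$ and $-1$.

(4) We do not know whether $1/\sqrt2$ is the best constant in Theorem 2.7(1). The best constant is at most $q_0=(1+\sqrt5)/4$. Indeed, let $q\in(q_0,1)$ and $\tau=\sqrt5-2$. There is an odd $h$ satisfying ($\mathcal A_1$) with $h(\tau)=0$ and $h(1)=(1-\tau)q_0/q$. Since $(1+\tau)^2=2(1-\tau)$ and $q_0(1+\tau)=1$, the periodic sequence $1,\tau,-1,-\tau,\dots$ satisfies (2.8) for $t-qh(t)=0$. Cycles of period four for the scalar (**SM**) are studied in [5].

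## 3. Necessity of the convergence condition

A nonsingular M-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. For such a matrix $A$ we consider the system

$$(Au)_i+f_i(u_i)=p_i\quad(1\le i\le N).\tag{3.1}$$

If the $f_i$ are nondecreasing, this system reduces to the class $\mathcal M$. To see this, let $\omega=A^{-1}\mathbf 1>0$ and $D=\operatorname{diag}\omega$. The matrix $D^{-1}AD$ has nonpositive off-diagonal entries and positive row sums, so its inverse satisfies (2.6). In the unknown $D^{-1}u$ the nonlinearities become $f_i(\omega_it)/\omega_i$. This change preserves (1.5) and the range of the slopes.

**Definition 3.1.** A nondecreasing $f\in C^1(\mathbb R)$ is a *right ramp* if $f'(t)$ tends to $0$ as $t\to-\infty$ and to a finite positive limit as $t\to+\infty$. It is a *left ramp* if $-f(-t)$ is a right ramp.

Examples are the convex function $\log(1+e^t)$ and the concave function $-\log(1+e^{-t})$.

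In the next three lemmas, $\mathcal F$ is a family of nondecreasing $C^1$ functions containing a right ramp and a left ramp. Let $\widehat{\mathcal F}$ consist of the functions

$$t\mapsto cf(rt+s)+d\qquad(f\in\mathcal F,\ c,r>0,\ s,d\in\mathbb R).\tag{3.2}$$

We identify $\mathbb R^8$ with the real sequences of period eight, and denote the shift by $\Sigma$. For $u\in\mathbb R^8$, put

$$(\Gamma_fu)_n=\Gamma_f(u_{n-2},u_{n-1};u_n).$$

The map $\Gamma_f$ is continuous, commutes with $\Sigma$, and depends linearly on $f$. For $E\subset\mathbb R^8$, let $H(E)$ be the convex set of all finite sums

$$d\mathbf 1+\sum_ia_iy^i\qquad\Big(d\in\mathbb R,\ y^i\in E,\ a_i\ge0,\ \sum_ia_i<1\Big).$$

The relation $u+\Gamma_fu\in H(E)$ has a simple meaning. It says that $u$ is the history of one unknown under the (**SM**), in a diagonally dominant equation whose other unknowns have histories in $E$.

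We start from the sequence

$$z=(z_1,\dots,z_8)=(1,0,1,1,0,0,0,0).$$

Let $E_0$ be the set of its shifts. Let $E_{k+1}$ consist of $E_k$ and of all $u$ such that

$$u_n\ne u_{n-1}\ \text{ for all }n,\qquad u+\Gamma_fu\in H(E_k)\ \text{ for some }f\in\widehat{\mathcal F}.\tag{3.3}$$

Each $E_k$ is invariant under $\Sigma$. Put $\mathcal B_0=\bigcup_kH(E_k)$, and let $\mathcal B$ be its closure. Both sets are convex and invariant under the addition of constants, and $E_k\subset\mathcal B$ for all $k$.

We shall show that, if (1.5) fails, these operations reproduce $z$ with a larger amplitude. The gain allows us to close them into a finite system.

**Lemma 3.2.** *We have $0\in\operatorname{int}\mathcal B\subset\mathcal B_0$. If $f\in\widehat{\mathcal F}$ and $u+\Gamma_fu\in\operatorname{int}\mathcal B$, then $u\in\mathcal B$.*

*Proof.* The circulant matrix generated by $z$ has the eigenvalues $1+\zeta^2+\zeta^3$, where $\zeta^8=1$. Three complex numbers of modulus one have sum zero only if they form an equilateral triangle, which is impossible for eighth roots of unity. So the shifts of $z$ form a basis. Their sum is $3\cdot\mathbf 1$. Taking $d=-3/16$ and all $a_i$ near $1/16$, we see that $H(E_0)$ contains a neighborhood of $0$. A convex subset of $\mathbb R^8$ has the same interior as its closure, so $\operatorname{int}\mathcal B\subset\mathcal B_0$.

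Now let $u+\Gamma_fu\in\operatorname{int}\mathcal B$. By continuity, the same holds for all $u'$ near $u$. Each such $u'$ with distinct consecutive entries satisfies (3.3) for some $k$, and so lies in $\mathcal B$. Since $\mathcal B$ is closed, $u\in\mathcal B$. □

The ramps allow an entry of a sequence to be copied to later positions.

**Lemma 3.3.** *Let $y\in\mathcal B$, and let $J=\{j\}$ or $J=\{j,j+3\}$, with indices modulo eight. Assume that*

$$\min_{n\in J}y_n\ge\max_{n\notin J}y_n\qquad\text{or}\qquad\max_{n\in J}y_n\le\min_{n\notin J}y_n.\tag{3.4}$$

*Put $J^+=\{i+1,i+2:i\in J\}$. Let $\tilde y$ be obtained from $y$ by replacing each entry with index in $J^+$ by $y_{j-1}$. Then $\tilde y\in\mathcal B$.*

*Proof.* Consider the first alternative in (3.4). Choose $\delta>0$ with $\delta\mathbf 1_J\in\operatorname{int}\mathcal B$. For $0<\varepsilon<1$, the sequence $(1-\varepsilon)y+\varepsilon\delta\mathbf 1_J$ lies in $\operatorname{int}\mathcal B$ and satisfies the inequality strictly. The map $y\mapsto\tilde y$ is continuous and $\mathcal B$ is closed. So we may assume that $y\in\operatorname{int}\mathcal B$ and that, for some $s$,

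$$y_n>s\quad(n\in J),\qquad y_n<s\quad(n\notin J).$$

Put $\rho(t)=(t-s)^+$ and fix $c>0$. We construct a solution of

$$u+c\,\Gamma_\rho u=y.\tag{3.5}$$

Set $u_n=y_n$ for $n\notin J^+$. These indices include $j-1$ and the elements of $J$. For $n\in J^+$, exactly one of $n-1,n-2$ lies in $J$. Call it $i$, and call the other one $n'$. In the order $n=j+1,j+2$, and then $n=j+4,j+5$ if $J$ has two elements, define

$$\theta_n=\frac{y_i-s}{y_i-u_{n'}},\qquad u_n=\frac{y_n+c\,\theta_nu_{n'}}{1+c\,\theta_n}.\tag{3.6}$$

The corresponding indices $n'$ are $j-1,j+1,j+2,j+4$, so $u_{n'}$ has already been defined. By induction, $\min y\le u_n<s$ for $n\in J^+$, and $\theta_n$ has a positive lower bound independent of $c$.

For $n\in J^+$ we have $(\Gamma_\rho u)_n=\theta_n(u_n-u_{n'})$. For $n\notin J^+$, both nodes lie below $s$, and $(\Gamma_\rho u)_n=0$. Hence (3.5) holds.

Let $f\in\mathcal F$ be a right ramp with limiting slope $\alpha>0$, and put

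$$f_r(t)=\frac{c}{\alpha r}\,f(r(t-s)).$$

Then $f_r\in\widehat{\mathcal F}$. As $r\to\infty$, we have $f_r(t)\to c\rho(t)$ and $f_r'(t)\to c\rho'(t)$ for $t\ne s$. No entry of $u$ equals $s$, so $u+\Gamma_{f_r}u\to y$. Since $y\in\operatorname{int}\mathcal B$, Lemma 3.2 gives $u\in\mathcal B$. Letting $c\to\infty$ in (3.6), we obtain $u\to\tilde y$. Thus $\tilde y\in\mathcal B$.

For the second alternative, use $-\delta\mathbf 1_J$, the function $\rho(t)=\min\{t-s,0\}$ and a left ramp. The formulas (3.6) are unchanged, and now $s<u_n\le\max y$ for $n\in J^+$. □

**Lemma 3.4.** *If some member of $\mathcal F$ violates (1.5), then $z\in\mathcal B_0$.*

*Proof.* By (3.2), there is $f\in\widehat{\mathcal F}$ with $f(0)=0$ and

$$2\delta:=f(1)-f'(0)-f'(1)>0.$$

Directly from (2.1),

$$\Gamma_fz=\big(f'(0),\,0,\,f(1),\,f(1),\,f(1)-f'(1),\,0,\,0,\,0\big).$$

For small $c>0$, put $u=(1-c\delta)z-c\,\Gamma_fz$. Then

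$$u+\Gamma_{cf}u=(1-c\delta)z+c\delta\cdot\frac{\Gamma_fu-\Gamma_fz}{\delta}.$$

The last quotient tends to $0$ with $c$, so it lies in $\operatorname{int}\mathcal B$ for small $c$. Since $z\in\mathcal B$, the left side lies in $\operatorname{int}\mathcal B$. Lemma 3.2 now gives

$$u=(T,0,\beta,\beta,m,0,0,0)\in\mathcal B,$$

where

$$T=1-c(\delta+f'(0)),\qquad\beta=1-c(\delta+f(1)),\qquad m=-c(f(1)-f'(1)).$$

For small $c$ we have $T>\beta>0>m$. Moreover $T-m=1+c\delta$.

We apply Lemma 3.3 four times, each time to the preceding row of the following table.

| $J$ | Entries with index in $J$ | Resulting member of $\mathcal B$ |
|---|---|---|
| start | | $(T,0,\beta,\beta,m,0,0,0)$ |
| $\{5\}$ | smallest | $(T,0,\beta,\beta,m,\beta,\beta,0)$ |
| $\{6,9\}$ | largest | $(T,m,m,\beta,m,\beta,m,m)$ |
| $\{1,4\}$ | largest | $(T,m,m,\beta,m,m,m,m)$ |
| $\{2\}$ | smallest | $(T,m,T,T,m,m,m,m)$ |

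The last sequence is $m\mathbf 1+(1+c\delta)z$. Therefore $(1+c\delta)z\in\mathcal B$. As $0\in\operatorname{int}\mathcal B$, convexity gives $z\in\operatorname{int}\mathcal B\subset\mathcal B_0$. □

We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal F$ be a family of nondecreasing $C^1$ functions on $\mathbb R$ that contains a right ramp and a left ramp. The following statements are equivalent.*

(a) *For all $N$, all nonsingular M-matrices $A$, all $f_1,\dots,f_N\in\mathcal F$ and all $p\in\mathbb R^N$, the (**SM**) for (3.1) converges from every starting pair.*

(b) *Every $f\in\mathcal F$ satisfies (1.5).*

(c) *For all $f\in\mathcal F$, $\lambda>0$ and $y\in\mathbb R$, the (**NM**) for $\lambda t+f(t)=y$ converges from every starting point.*

*If (b) fails, then for one of the systems in (a) the (**SM**) generates a sequence that repeats after eight steps, and whose consecutive terms differ in every coordinate.*

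*Proof.* Theorem 2.6 shows that (b) implies (a). Together with Remark 2.8(1), it shows that (b) implies (c).

Suppose that (b) fails for $f$ at $v,w$. Put $\lambda=f[v,w]-f'(v)-f'(w)>0$ and $\phi(t)=\lambda t+f(t)$. Then $v\ne w$ and $\phi[v,w]=\phi'(v)+\phi'(w)$. For $y=\phi(v)+\phi'(v)(w-v)$, the (**NM**) exchanges $v$ and $w$. So (c) fails.

It remains to construct the periodic sequence of the (**SM**). By Lemma 3.4, $z\in H(E_k)$ for some $k$. This representation uses finitely many sequences. Each of them that is not in $E_0$ satisfies (3.3) with finitely many sequences of lower level. Collect these recursively and add all their shifts. We obtain a finite, shift-invariant set $U$ of sequences with distinct consecutive entries, and functions $f_u\in\widehat{\mathcal F}$, such that

$$z\in H(E_0\cup U),\qquad u+\Gamma_{f_u}u\in H(E_0\cup U)\quad(u\in U).\tag{3.7}$$

Next we eliminate $E_0$. The first relation has the form

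$$z=Qz+d\mathbf 1+\sum_{u\in U}b_uu,\qquad Q=\sum_{j=0}^7a_j\Sigma^j,$$

where $a_j,b_u\ge0$, and the sums $a=\sum a_j$ and $b=\sum b_u$ satisfy $a+b<1$. Apply $(I-Q)^{-1}=\sum_{i\ge0}Q^i$. Since $U$ is shift-invariant, $z$ is a constant plus a nonnegative combination of elements of $U$, with total weight $b/(1-a)<1$. In particular $U$ is not empty. It follows that $E_0\subset H(U)$, and hence $H(E_0\cup U)=H(U)$.

Write $U=\{u^1,\dots,u^N\}$ and $\hat f_i=f_{u^i}$. By (3.7), there are $g\in\mathbb R^N$ and a nonnegative matrix $B$ with row sums less than one such that

$$u^i_n-\sum_jB_{ij}u^j_n+\Gamma_{\hat f_i}(u^i_{n-2},u^i_{n-1};u^i_n)=g_i\quad\text{for all }i,n.$$

These are exactly the equations of the (**SM**) for the system

$$((I-B)X)_i+\hat f_i(X_i)=g_i.$$

Its steps are uniquely solvable. So $X_n=(u^1_n,\dots,u^N_n)$ is a sequence generated by the (**SM**), with the stated properties.

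Finally, write $\hat f_i(t)=c_if_i(r_it+s_i)+d_i$ with $f_i\in\mathcal F$. Take $r_iX_i+s_i$ as the new unknowns, and divide the $i$th equation by $c_i$. This gives (3.1) with the nonsingular M-matrix

$$A=\operatorname{diag}(c_i)^{-1}(I-B)\operatorname{diag}(r_i)^{-1}.$$

Hence (a) fails. □

For kernels of arbitrary sign, we obtain an exact criterion for a single nonlinearity. Here $|K|$ denotes the matrix with entries $|K_{ij}|$.

**Corollary 3.6.** *Let $h\in C^1(\mathbb R)$ and $0\le h'\le1$. Suppose that $h'$ tends to $1$ at $+\infty$ and to a limit less than $1$ at $-\infty$. Consider all systems $u=g+Kh(u)$ in $\mathbb R^N$, $N\ge1$, for which $|K|$ has spectral radius less than one. The (**SM**) converges from every starting pair for all of them if and only if*

$$h'(v)+h'(w)-h[v,w]\le1\quad(v,w\in\mathbb R).\tag{3.8}$$

*Proof.* Condition (3.8) says that $f(t)=t-h(t)$ lies in $\mathcal S$. Sufficiency follows from Theorem 2.5 with $\omega=(I-|K|)^{-1}\mathbf 1$.

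The function $f$ is a left ramp, and $\tilde f(t)=-f(-t)$ is a right ramp. If (3.8) fails, Theorem 3.5 gives a cycle for a system (3.1) with $f_i\in\{f,\tilde f\}$. Let $D$ be the diagonal matrix with entry $1$ where $f_i=f$, and $-1$ elsewhere. In the unknown $v=Du$ the system reads

$$v=D(A+I)^{-1}p+D(A+I)^{-1}D\,h(v).$$

Thus $|K|=(A+I)^{-1}$. For $\omega=A^{-1}\mathbf 1$ we have $|K|\omega=\omega-|K|\mathbf 1<\omega$. So the spectral radius of $|K|$ is less than one. □

## 4. Examples

**Example 4.1.** Let $\Omega$ be the closure of a bounded smooth domain in $\mathbb R^d$. Consider the Poisson–Boltzmann problem

$$-\Delta u+k(x)\sinh u=p(x),\qquad u=0\ \text{ on }\partial\Omega,$$

where $k\ge0$ and $p$ are continuous. The Green operator $G$ satisfies (2.6). Indeed, a positive maximum point $x$ of $G\varphi$ is interior, and $\varphi(x)<0$ would make $G\varphi$ strictly subharmonic near $x$. Since $\sinh\in\mathcal S$, Theorem 2.6 applies. The undamped (**SM**) converges uniformly from any two continuous functions, with R-order at least $(1+\sqrt5)/2$. The same holds for every discretization of the form (3.1).

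**Example 4.2.** Consider the problem of [1, Example 3.4] with the sign of the nonlinearity reversed:

$$u''=u^3+\gamma u^2,\qquad u(0)=0,\quad u(1)=1.$$

Let $G_0$ be the Dirichlet Green operator of $-d^2/dx^2$, so that $F(u)=u+G_0(u^3+\gamma u^2)-x$. We claim that the (**SM**) is well defined and convergent for all starting pairs in $C[0,1]$ if and only if

$$\gamma^2<3\pi^2.$$

Put $\lambda=\gamma^2/3$ and $f(t)=t^3+\gamma t^2+\lambda t$. Then $f'(t)=3(t+\gamma/3)^2$, so $f\in\mathcal S$. If $\lambda<\pi^2$, multiply $F$ by $(I-\lambda G_0)^{-1}$ and substitute $u=\rho v$, where $\rho(x)=\cos(\sqrt\lambda\,(x-\tfrac12))>0$. After division by $\rho$, we obtain (1.3) with the nonlinearity $f(\rho(x)t)$ and the Dirichlet Green operator of $v\mapsto-\rho v''-2\rho'v'$. This operator satisfies (2.6), so Theorem 2.6 applies.

If $\lambda\ge\pi^2$, there is a constant $t$ with $3t^2+2\gamma t=-\pi^2$. For $u_{-1}=u_0=t$, the operator $\delta F(u_{-1},u_0)=I-\pi^2G_0$ is singular.

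**Example 4.3.** In the spirit of [1, Example 3.2], let

$$f_0(t)=t+0.54\,\frac{\sin kt}{k}\quad(k>0).$$

The Lipschitz constant of $f_0'$ grows without bound as $k\to\infty$. Condition (1.5) fails at $\pm\pi/k$, where its two sides are $1$ and $0.92$. So the (**NM**) cycles for a scalar equation $\lambda t+f_0(t)=y$. On the other hand, $1.54/0.46<2+\sqrt2$. By Theorem 2.7, the (**SM**) converges globally for every equation of the class $\mathcal M$ with nonlinearity $f_0$.

By Theorem 2.6, the (**SM**) also converges globally for every system (3.1) built from $\log(1+e^t)$ and $-\log(1+e^{-t})$. Nevertheless, Theorem 3.5 shows that it cycles for a system built from all three functions. Hence the ramps cannot be omitted from that theorem, and statement (a) cannot be tested on scalar equations alone.

## 5. Conclusions

For Hammerstein equations with a maximum principle and a nondecreasing $C^1$ nonlinearity, the scalar inequality (1.5) removes every restriction on the starting points of the (**SM**). For families containing a right and a left ramp, it is also necessary for global convergence on all systems with a nonsingular M-matrix. Without the ramps, the (**SM**) converges globally in cases where the (**NM**) does not.

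Two questions remain open. The best constant in Theorem 2.7(1) is only shown to lie between $1/\sqrt2$ and $(1+\sqrt5)/4$. Also, the matrices constructed in Section 3 need not be symmetric, so a condition weaker than (1.5) may suffice for self-adjoint problems.
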